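# One Density Feature per Triplet Gives a Complete Representation of Atomic Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Three-center representations describe an atomic environment by tagging two neighbors and recording the neighbor density in the frame they define. Existing proofs of completeness need either a converged basis or a number of features per triplet that grows with the number $n$ of neighbors. We show that, for identical point atoms, the geometry of the tagged triangle and *one* density feature are enough. The feature is the Laplace transform of the density at a single wave vector, which is given in closed form and contains one real parameter. For all but countably many values of this parameter, the same formula separates all environments, for every $n\ge2$, up to rotations and permutations. The guarantee concerns exact feature values, and we do not bound its numerical conditioning. We also show that a property written as a plain sum of triplet energies cannot benefit from this reduction. For $n\ge5$, the smallest number of fixed smooth density features that makes such a model universal is exactly $3n-6$.

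---

A machine-learning model of matter can only tell apart structures that its descriptors tell apart. Most descriptors of atomic environments are discretized correlations of the neighbor density [1], and the low-order ones are *incomplete*: they take equal values on environments that no symmetry relates [2]. Degenerate pairs are now known for correlations of up to seven neighbors, and for every joint truncation of the correlation order and the angular basis [3]. More generally, polynomial invariants must reach a degree of order $n^2$ to separate clouds of $n$ points [4].

Nigam, Pozdnyakov, Huguenin-Dumittan and Ceriotti [5] showed how to reach completeness at a fixed body order. Building on descriptions in local frames [6], they tag two neighbors, expand the density relative to them, and apply a non-linear function before summing over the tags. Their proof uses a complete basis, so the resolution remains a parameter to be converged. Hordan *et al.* [7] encode the same information in $6n+1$ numbers per tagged pair. To our knowledge, all uniform guarantees for architectures of this kind use a width at least proportional to $n$, because they rest on a comparison between the width and the dimension of configuration space [7–11].

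In this Letter we determine how far the resolution can be lowered. The answer is one feature if the goal is completeness, and $3n-6$ features if the goal is a universal sum of triplet energies.

We take an *environment* $A$ to be a collection of $n\ge2$ distinct nonzero vectors $\mathbf r_1,\dots,\mathbf r_n\in\mathbb R^3$, the positions of identical neighbors relative to a central atom. Two environments are *equivalent* if they differ by a proper rotation and a relabeling, and a *property* is a function that is constant on equivalence classes. An ordered pair of neighbors $a\ne b$ forms a triplet with the center. Its geometry is
$$g_{ab}=(r_a,r_b,c_{ab}),\qquad r_a=|\mathbf r_a|,\quad c_{ab}=\hat{\mathbf r}_a\cdot\hat{\mathbf r}_b .$$
A three-center descriptor with $K$ *density features* has the form
$$\xi_{ab}(A)=\Big(g_{ab},\ \sum_{j=1}^n\phi_1(\mathbf r_a,\mathbf r_b,\mathbf r_j),\ \dots,\ \sum_{j=1}^n\phi_K(\mathbf r_a,\mathbf r_b,\mathbf r_j)\Big),\tag{1}$$
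where the kernels $\phi_k$ are rotation invariant and smooth on $(\mathbb R^3\setminus0)^3$. In Ref. [5] they are products of radial functions and coupled spherical harmonics. The descriptor is *complete* if the unordered list of the $n(n-1)$ vectors $\xi_{ab}$ determines $A$ up to equivalence. A model pools this list into $P$ latent features and applies a read-out,
$$\tilde\xi_p(A)=\sum_{a\ne b}\psi_p(\xi_{ab}),\qquad \tilde E(A)=\Phi(\tilde\xi_1,\dots,\tilde\xi_P).\tag{2}$$

For $K=0$ the list is the histogram of triangles, which is incomplete [2]. To go from $K=0$ to $K=1$, we let the shape of each triangle choose which measurement of the density is made. Fix $\lambda>1$, write $\rho_{ab}=r_a/r_b$ and $\sigma_{ab}=\rho_{ab}+\rho_{ba}$, and set
$$\gamma_{ab}=c_{ab}+\rho_{ab}+\lambda\sigma_{ab},\qquad q_{ab}=\frac{2+T_{600}(1/\gamma_{ab})}{4},\tag{3}$$
where $T_{600}$ is the Chebyshev polynomial of degree 600. Since $\gamma_{ab}>1$, we have $\frac14\le q_{ab}\le\frac34$. The wave vector and the feature are
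$$\mathbf k_{ab}=\frac{q_{ab}\,\hat{\mathbf r}_a+q_{ab}^2\,\hat{\mathbf r}_b+q_{ab}^3\,\hat{\mathbf r}_a\times\hat{\mathbf r}_b}{r_a},\qquad s_{ab}=\sum_{j=1}^n\exp(\mathbf k_{ab}\cdot\mathbf r_j).\tag{4}$$
The kernel does not depend on $n$. It is real-analytic, even when the tagged atoms are collinear with the center.

**Theorem 1.** *For all but countably many $\lambda>1$, the descriptor $\xi_{ab}=(g_{ab},s_{ab})$ is complete for every $n\ge2$. For each such $\lambda$ and each $n$, there are $P=6n-5$ polynomials $\psi_p$ whose latent features separate all inequivalent environments with $n$ neighbors.*

The exceptions concern only the parameter. Once $\lambda$ has been drawn from a continuous distribution, the statement holds with probability one for *all* environments, including symmetric, planar and collinear ones. On a compact set of environments, every continuous property is then a continuous function of the latent features. Enantiomers are resolved, and a model can be made inversion invariant by averaging its predictions for $A$ and $-A$.

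A single triplet now says very little about the environment, but there are $n(n-1)$ triplets and only $3n-3$ degrees of freedom. This count is not a proof: the measurements are made in different frames, they carry no labels, and symmetry can make many of them coincide. The proof in the Supporting Information shows instead that a degeneracy cannot persist while $\lambda$ varies. A persistent degeneracy would give identities between sums of exponentials of analytic functions. A theorem of Ax [12] then forces two exponents in every identity to have a difference that lies in a small field. The high degree in Eq. (3) makes this impossible for at least one triplet.

Reference [5] also considers the simplest instance of Eq. (2), a sum of triplet energies,
$$\tilde E(A)=\sum_{a\ne b}\psi(\xi_{ab}),\tag{5}$$
which was the most accurate energy model in its benchmark. At full resolution this form is universal. At finite resolution it needs much more than a complete descriptor.

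**Theorem 2.** *Let $n\ge5$.*

*(a) Fix any $K<3n-6$ smooth kernels. Arbitrarily close to any environment there is an open box $U$ of internal coordinates, and there is a smooth property $E\neq0$ supported in it, such that every model (5) with continuous $\psi$ satisfies*
$$\int_U(E-\tilde E)^2\ \ge\ \int_UE^2 .$$

*(b) If in addition $P<3n-3$, then for some finite $m$ there is a smooth property that cannot be approximated in $C^m(U)$ by models (2) with smooth $\psi_p$ and $\Phi$.*

*(c) There are $K=3n-6$ explicit analytic kernels for which every continuous property, on any compact set of environments with $n$ neighbors, is exactly of the form (5) with a continuous $\psi$.*

In part (a), no choice of $\psi$ does better than predicting zero. The bound also applies to a spherical-harmonic basis with $n_{\max}$ radial functions, with $K=n_{\max}(l_{\max}+1)^2$, however many coupled components are formed. The basis of Ref. [5] has $n_{\max}=6$ and $l_{\max}=3$, so $K=96$. This is well above the threshold for the seven neighbors studied there, but it cannot give a universal sum of triplet energies for any $n\ge35$.

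| Density features $K$ | Latent features $P$ | Read-out | Outcome |
|---|---|---|---|
| $0$ | any | any | incomplete |
| $1$ | $6n-5$ | continuous | all continuous properties, exactly |
| $3n-6$ | $1$ | identity | all continuous properties, exactly |
| $<3n-6$ | any | linear | not universal, even in mean square |
| $<3n-6$ | $<3n-3$ | smooth | not universal in $C^m$ for large $m$ |

**Table I.** Three-center models on compact sets of environments with $n\ge5$ neighbors. The positive results use the kernels constructed here. The negative results hold for every fixed choice of smooth kernels.

In summary, a three-center model has two sizes, the resolution $K$ and the latent width $P$. Either can be reduced to one, but smooth models cannot keep both small (Table I). The one-feature construction marks a limit of the framework, and we do not propose it as a practical descriptor. We have not optimized the degree in Eq. (3), we give no bound on the precision needed to separate two environments, and the proof of Theorem 1 does not certify any particular value of $\lambda$. The kernel is also not band-limited, so direct evaluation takes $O(n^3)$ operations per environment. Whether a bounded number of features can give a well-conditioned representation for all $n$ is left open.

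# Supporting Information

## I. Summary of notation and tools

We call two neighbors *collinear* if they lie on one line through the center, and an environment collinear if all its neighbors do. Put $\rho_{aa}=c_{aa}=1$ and $V_{abj}=(\hat{\mathbf r}_a\times\hat{\mathbf r}_b)\cdot\hat{\mathbf r}_j$. The local coordinates of neighbor $j$ relative to the pair $(a,b)$ are
$$u^{ab}_j=\rho_{ja}\,(c_{aj},\,c_{bj},\,V_{abj}).$$
For a non-collinear pair the $n$ triples $u_j^{ab}$ are distinct, and their set determines $A$ up to equivalence once $g_{ab}$ is known. The exponents in Eq. (4) are
$$\mathbf k_{ab}\cdot\mathbf r_j=Z_{ab}(u_j^{ab}),\qquad Z_{ab}(x_1,x_2,x_3)=q_{ab}x_1+q_{ab}^2x_2+q_{ab}^3x_3.\tag{S1}$$

We use three published results.

*Ax's theorem* ([12], a special case of Theorem 3). Let $y_1,\dots,y_m$, $m\ge1$, be real-analytic functions on an interval, no nontrivial rational combination of which is constant. Then $\mathbb R(y_1,\dots,y_m,\exp y_1,\dots,\exp y_m)$ has transcendence degree at least $m+1$ over $\mathbb R$.

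*Stratification* [13]. The common zero set of finitely many real-analytic functions on an open subset of a Euclidean space is a countable union of connected analytic submanifolds.

*Heights* ([14], Theorem 1.4.11). Let $\mathbb F$ be a finitely generated extension of transcendence degree one of a field $L$ that is algebraically closed in $\mathbb F$. Let $v_{\mathfrak p}$ be the valuations at its places, and define
$$h(f)=\sum_{\mathfrak p}\deg\mathfrak p\,\max(0,-v_{\mathfrak p}(f)).$$
Then $\sum_{\mathfrak p}\deg\mathfrak p\;v_{\mathfrak p}(f)=0$ for $f\ne0$. Moreover $h(f)=0$ for $f\in L$, and $h(f)=[\mathbb F:L(f)]>0$ otherwise.

The height generalizes the degree of a rational function. Our fields have characteristic zero, and the last formula gives
$$h(R(f))=\deg R\cdot h(f)\tag{S2}$$
for every non-constant rational function $R$ with rational coefficients.

We also need a bound on roots. Let $p\in L[X,X_1,\dots,X_k]$ and $f_1,\dots,f_k\in\mathbb F$. If $p(X,f_1,\dots,f_k)$ is a nonzero polynomial in $X$ with a root $f\in\mathbb F$, then
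$$h(f)\le\sum_i\deg_{X_i}(p)\,h(f_i).\tag{S3}$$
To see this, write the polynomial as $\sum_{j\le m}\alpha_jX^j$ with $\alpha_m\ne0$. At every place,
$$\max(0,-v(f))\le v(\alpha_m)-\min_jv(\alpha_j)\le v(\alpha_m)+\sum_i\deg_{X_i}(p)\max(0,-v(f_i)).$$
The first inequality is trivial if $v(f)\ge0$, and otherwise follows from $\alpha_mf^m=-\sum_{j<m}\alpha_jf^j$. Summing over places with weights $\deg\mathfrak p$ gives (S3). In particular, a sum or a product has height at most the sum of the heights.

## II. Proof of completeness with one feature

We first treat a few exceptional environments directly. For all others we show that some triplet keeps its exponents algebraically far apart (Sec. II B), whereas a persistent degeneracy would prevent this (Sec. II C).

### A. Exceptional environments

Call $A$ *regular* if it contains at least one of the following:

1. four neighbors, no two of which are collinear;
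2. neighbors $a\ne a'$ with $\hat{\mathbf r}_{a'}=\epsilon\,\hat{\mathbf r}_a$, $\epsilon=\pm1$, and a neighbor $b$ off their line with $\sigma_{a'b}\ne\epsilon\,\sigma_{ab}$.

**Lemma 1.** *Every non-collinear environment with $n\ge5$ is regular. If $A$ is not regular, then for every $\lambda>1$ the list of $(g_{ab},s_{ab})$ determines $A$ up to equivalence.*

*Proof.* Suppose that $A$ is neither regular nor collinear. Its neighbors occupy two or three lines. If each line holds one neighbor, then $n\le3$.

Otherwise some line holds two neighbors $a,a'$. Since $\sigma>0$, the failure of condition 2 gives $\epsilon=1$, hence $r_a\ne r_{a'}$, and then $r_b^2=r_ar_{a'}$ for every $b$ off the line. This leaves no room for a third neighbor on the line. The remaining neighbors have equal radii, so by the same reasoning no two of them are collinear. Thus $n=3$, or $A=\{a,a',b,e\}$ with $r_b=r_e=\sqrt{r_ar_{a'}}$. This proves the first claim.

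The list of the $g_{ab}$ gives the radii and, for each pair of radii, the unordered cosines. For non-regular $A$ this fixes the Gram matrix up to relabeling:

- If $A$ is collinear, a radius that occurs twice belongs to two opposite atoms. The relative signs of all other atoms are listed.
- The case $n=2$ is immediate. For $n=3$, the list associates each cosine with the radius of the omitted atom.
- For $\{a,a',b,e\}$, it gives $c_{aa'}=1$, $c_{be}$, and the unordered pair $\{c_{ab},c_{ae}\}$. The order of this pair is a choice of labels.

An environment with the same list is therefore equivalent to $A$ or to $-A$. We may assume that these two are inequivalent. Then $A$ is $\{a,b,e\}$ or $\{a,a',b,e\}$, it has no mirror plane through the center, and $V=V_{abe}\ne0$. Passing to $-A$ changes only the signs of the triple products.

Suppose that some radius occurs only once, and label that neighbor $a$. This includes the four-neighbor case with its existing labels. We have $g_{ab}\ne g_{ae}$, since otherwise the reflection exchanging $b$ and $e$ would preserve $A$. So $g_{ab}$ occurs once in the list. Passing to $-A$ changes exactly one term of $s_{ab}$, that of $e$, and the two lists differ.

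In the remaining case $n=3$ and all radii are equal. The three cosines are distinct, because there is no mirror plane. The geometry $g_{ab}$ thus belongs only to $(a,b)$ and $(b,a)$, and the tagged atoms contribute equally to both features. With $q=q_{ab}$, the exponent of $e$ in $s_{ab}(A)$ is $qc_{ae}+q^2c_{be}+q^3V$. It differs from the one in $s_{ab}(-A)$ by $2q^3V\neq0$, and from the one in $s_{ba}(-A)$ by $(q-q^2)(c_{ae}-c_{be})\ne0$. Again the lists differ. ∎

### B. A triplet of maximal height

A *family* consists of a parameter $\lambda(t)>1$ and two labeled environments $A(t),B(t)$, all real-analytic on an open interval, together with a fixed bijection $\mu$ between their ordered pairs. We require that

- $g_{ab}(A)=g_{\mu(ab)}(B)$ for all $t$;
- $A(t)$ is regular for all $t$;
- each pair of $A$ is collinear either for all $t$ or for none.

Constant families are allowed. Let $\mathbb F_0$ be $\mathbb Q$ or $\mathbb R$. Let $\mathbb F$ be the field of meromorphic functions of $t$ generated over $\mathbb F_0$ by $\lambda$ and by all the quantities $\rho$, $c$, $V$ of $A$ and $B$.

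**Lemma 2.** *Let $\mathbb F_0\subseteq L\subseteq\mathbb F$ be a field over which $\mathbb F$ is not algebraic. There is a non-collinear pair $(a,b)$ such that*
$$Z_{ab}(u)-Z_{ab}(u')\notin L$$
*for any two distinct triples $u,u'\in\mathbb F^3$ taken from among the $u_j^{ab}(A)$ and the $u_j^{\mu(ab)}(B)$.*

*Proof.* Enlarging $L$ only strengthens the conclusion. We may therefore assume that $\mathbb F$ has transcendence degree one over $L$, and that $L$ is algebraically closed in $\mathbb F$. Let $H$ be the largest value of $h(\gamma_{ab})$ over the non-collinear ordered pairs of $A$. We bound the heights of all generators by multiples of $H$ that do not depend on $n$.

*Ratios.* For a non-collinear pair, $\gamma_{ab}-\gamma_{ba}=\rho_{ab}-1/\rho_{ab}$, so (S2) gives $h(\rho_{ab})\le H$. Hence $\sigma_{ab}$ and
$$\eta_{ab}:=\gamma_{ab}-\rho_{ab}=c_{ab}+\lambda\sigma_{ab}$$
have height at most $2H$. For a collinear pair, $\rho_{aa'}=\rho_{ab}\rho_{ba'}$ with $b$ off the line. Every ratio thus has height at most $2H$.

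*The parameter.* Under condition 1, label the four neighbors $1,\dots,4$. Four vectors in $\mathbb R^3$ have zero Gram determinant. So $\lambda$ is a root of the determinant of the symmetric $4\times4$ matrix with unit diagonal and off-diagonal entries $\eta_{ab}-X\sigma_{ab}$. Its coefficient of $X^4$ is
$$p_1^2+p_2^2+p_3^2-2(p_1p_2+p_2p_3+p_3p_1),$$
where $p_1=\sigma_{12}\sigma_{34}$, $p_2=\sigma_{13}\sigma_{24}$ and $p_3=\sigma_{14}\sigma_{23}$. Let $w_1,w_2,w_3>0$ be the values of $x+1/x$ at
$$x=\frac{r_1r_2}{r_3r_4},\qquad \frac{r_1r_3}{r_2r_4},\qquad \frac{r_1r_4}{r_2r_3}.$$
Then $p_1=w_2+w_3$, $p_2=w_1+w_3$ and $p_3=w_1+w_2$. The coefficient equals $-4(w_1w_2+w_2w_3+w_3w_1)$, which is nonzero. The determinant has degree at most two in each of the six $\eta$ and the six $\sigma$, so (S3) gives $h(\lambda)\le48H$.

Under condition 2, the relation $c_{a'b}=\epsilon c_{ab}$ reads
$$\eta_{a'b}-\epsilon\eta_{ab}=\lambda(\sigma_{a'b}-\epsilon\sigma_{ab}).$$
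The coefficient of $\lambda$ is nonzero, so $h(\lambda)\le8H$.

*Angles.* A cosine is either $\pm1$ or of the form $\eta_{ab}-\lambda\sigma_{ab}$ for a non-collinear pair. Its height is at most $52H$. The square of a triple product is a Gram determinant of degree two in each of three cosines, so $h(V)\le156H$. The same bounds hold for $B$, whose ratios and cosines are those of $A$.

If $H$ were zero, all generators would lie in $L$, contrary to the hypothesis. So $H>0$. Choose a non-collinear pair with $h(\gamma_{ab})=H$. By Eq. (3) and (S2),
$$h(q_{ab})=600H.$$
The components of each local coordinate triple have heights at most $54H$, $54H$ and $158H$. The heights of the components of $\Delta=u-u'\ne0$ therefore add up to at most $532H$. If $Z_{ab}(\Delta)=\ell\in L$, then $q_{ab}$ is a root of the nonzero polynomial
$$\Delta_3X^3+\Delta_2X^2+\Delta_1X-\ell.$$
Now (S3) gives $h(q_{ab})\le532H$, a contradiction. ∎

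### C. Vanishing sums of exponentials

**Lemma 3.** *Let $\mathbb F\supset\mathbb R$ be a field of real meromorphic functions on an interval, of finite transcendence degree $d\ge1$ over $\mathbb R$. Suppose that finitely many identities*
$$\sum_i\alpha_i\exp z_i=0$$
*hold, each a nonempty finite sum with nonzero real coefficients and distinct analytic exponents $z_i\in\mathbb F$. Then there is a field $\mathbb R\subseteq L\subseteq\mathbb F$, of transcendence degree at most $d-1$, such that every identity contains two distinct exponents whose difference lies in $L$.*

*Proof.* Let $G$ be the additive group generated by all the exponents, modulo constants. It is finitely generated and torsion-free, so it has a basis, represented by analytic functions $y_1,\dots,y_m\in\mathbb F$. Every identity has at least two terms, so if $m=0$ we take $L=\mathbb R$.

Otherwise let $\mathbb E=\mathbb R(\exp y_1,\dots,\exp y_m)$, and let $\tau$ be its transcendence degree. Ax's theorem gives $\tau+d\ge m+1$. Order the basis so that $\exp y_1,\dots,\exp y_\tau$ are algebraically independent.

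Assign rationally independent real values to these $\tau$ elements, and give each nonzero polynomial in them the least value of its monomials. This defines a valuation $v$ that is trivial on $\mathbb R$. It extends to a real-valued valuation of the finite extension $\mathbb E$.

The map $z\mapsto v(\exp z)$ is a homomorphism $G\to\mathbb R$ whose image has rank at least $\tau$. Its kernel has rank at most $m-\tau\le d-1$. Let $L$ be generated over $\mathbb R$ by representatives of a basis of the kernel. In a vanishing sum the least valuation is attained at least twice, and the two corresponding exponents differ by an element of $L$. ∎

### D. Degeneracies do not persist

Fix $n$ and a bijection $\mu$ of ordered pairs. Let $S$ be the set of triples $(\lambda,A,B)$ with $\lambda>1$, with $A$ and $B$ inequivalent labeled environments, and with
$$\xi_{ab}(A)=\xi_{\mu(ab)}(B)\qquad\text{for all }a\ne b.$$
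Inequivalence is an open condition, because the symmetry group is compact. Hence $S$ is a countable union of connected analytic submanifolds. We claim that $\lambda$ is constant on each of them. Taking the union over $n$ and $\mu$ then shows that only countably many $\lambda$ admit a degenerate pair.

If the claim fails, $S$ contains an analytic arc along which $\lambda$ is not constant. Shorten the arc so that each pair is always or never collinear. By Lemma 1, $A(t)$ is regular, so the arc is a family. Take $\mathbb F_0=\mathbb R$. The field $\mathbb F$ contains the non-constant function $\lambda$, and so has transcendence degree $d\ge1$.

Matched pairs have the same geometry, and hence the same $q$. Each non-collinear pair therefore gives an identity
$$\sum_j\exp Z_{ab}\big(u_j^{ab}(A)\big)-\sum_j\exp Z_{ab}\big(u_j^{\mu(ab)}(B)\big)=0.\tag{S4}$$
Collect the terms whose exponents are equal as functions, and discard the identities in which everything cancels. Lemma 3, applied to the remaining ones, gives a field $L$ over which $\mathbb F$ is not algebraic. Let $(a,b)$ be the pair that Lemma 2 provides for this $L$.

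For this pair, distinct coordinate triples have distinct exponents, since $0\in L$. The sets of triples of $A$ and $B$ differ, since the environments are inequivalent. So its identity (S4) was not discarded. By Lemma 3, two of its distinct exponents differ by an element of $L$, which contradicts Lemma 2. This proves the claim and the first part of Theorem 1.

### E. Pooling over the tagged atoms

The second part follows by the usual projection argument [8, 9]. Let $\Theta(A)$ collect the sums over $(a,b)$ of all monomials in $\xi_{ab}$ of degree at most $n(n-1)$. By Newton's identities, $\Theta$ determines the projection of the list onto every line in $\mathbb R^4$, and hence the list itself.

Every environment has a representative with $\mathbf r_1$ on the $x$ axis and $\mathbf r_2$ in the $xy$ plane. Pairs $(A,B)$ of such representatives form a manifold of dimension $6n-6$. Let $\Pi$ range over matrices with $6n-5$ rows. The conditions
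$$\Theta(A)\ne\Theta(B),\qquad \Pi\,\Theta(A)=\Pi\,\Theta(B)$$
define a submanifold of codimension $6n-5$ in the space of triples $(A,B,\Pi)$. Its projection to the space of matrices has measure zero. For any $\Pi$ outside this projection, $\tilde\xi=\Pi\Theta$ has the form (2) and separates inequivalent environments. ∎

## III. Resolution needed by a sum of triplet energies

### A. Lower bounds

Let $D=3n-3$ and $\kappa=K+3<D$. Any environment can be perturbed and relabeled so that $r_1<\dots<r_n$ and no pair is collinear. Placing $\mathbf r_1$ on the positive $x$ axis and $\mathbf r_2$ in the upper half of the $xy$ plane leaves $D$ internal coordinates. Let $U$ be a small box in these coordinates. Its points are pairwise inequivalent, and any smooth function with compact support in $U$ extends to a smooth property.

The *$m$-jet* of a function at a point is the vector of its $\binom{m+D}{D}$ derivatives of order at most $m$. For smooth $\psi$, the $m$-jet of $\psi\circ\xi_{ab}$ is unchanged if $\psi$ is replaced by its Taylor polynomial of degree $m$. At each point of $U$, the jet of a model (5) therefore lies in the span of the jets of the monomials $\xi_{ab}^\alpha$ with $|\alpha|\le m$. Since $\kappa<D$, we can choose $m$ with
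$$n(n-1)\binom{m+\kappa}{\kappa}<\binom{m+D}{D},$$
and this span is then a proper subspace.

Shrink $U$ around a point where the span has maximal dimension. There is then a smooth, nowhere vanishing vector $(p_\beta(x))_{|\beta|\le m}$ orthogonal to it. The nonzero differential operator $\mathcal D=\sum_\beta p_\beta\,\partial^\beta$ annihilates every model (5) with smooth $\psi$.

The formal adjoint $\mathcal D^*$ is also nonzero. Choose a smooth $\chi$ with compact support in $U$ such that $E=\mathcal D^*\chi\ne0$. Integration by parts gives
$$\int_UE\,\tilde E=\int_U\chi\,\mathcal D\tilde E=0.$$
By uniform approximation, $\int_U E\tilde E=0$ holds for continuous $\psi$ as well. Hence
$$\int_U(E-\tilde E)^2=\int_UE^2+\int_U\tilde E^2,$$
which proves Theorem 2(a).

For part (b), fix a point of $U$. By the chain rule, the $m$-jet of a model (2) at this point is a polynomial function of the jets of the $\psi_p$ and of $\Phi$. These comprise at most
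$$P\,n(n-1)\binom{m+\kappa}{\kappa}+\binom{m+P}{P}$$
numbers. Since $\kappa<D$ and $P<D$, this is less than $\binom{m+D}{D}$ for large $m$. The jets of all models, and their limits, then lie in a proper algebraic subset. A smooth property whose jet lies outside this subset cannot be approximated in $C^m(U)$. ∎

These arguments use only the smoothness on $U$ of the maps $\xi_{ab}:U\to\mathbb R^\kappa$. The features of Ref. [5] are smooth functions of $g_{ab}$ and of the $n_{\max}(l_{\max}+1)^2$ real density coefficients in the frame of the pair. This gives the value of $K$ quoted in the main text.

### B. A matching construction

Take any transcendental $\lambda>1$, for example $\lambda=\pi$. For a tagged pair write $t_j=\mathbf k_{ab}\cdot\mathbf r_j$, and use the $3(n-2)$ density features
$$\sum_jt_j^{\,m+1},\qquad\sum_jt_j^{\,m}\,\hat{\mathbf r}_a\cdot\mathbf r_j,\qquad\sum_jt_j^{\,m}\,\hat{\mathbf r}_b\cdot\mathbf r_j,\qquad m=0,\dots,n-3.\tag{S5}$$
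The terms $j=a,b$ are functions of $g_{ab}$ and can be subtracted. The first group of features then gives the unordered values $t_j$ of the $n-2$ untagged neighbors. In particular, $\xi_{ab}$ determines the continuous weight
$$\omega_{ab}=(1-c_{ab}^2)\prod_{\substack{j<j'\\ j,j'\notin\{a,b\}}}(t_j-t_{j'})^2.$$

We need three facts.

1. *If $\omega_{ab}>0$, then $\xi_{ab}$ determines $A$ up to equivalence.* The other two groups in (S5) are invertible Vandermonde systems for $\hat{\mathbf r}_a\cdot\mathbf r_j$ and $\hat{\mathbf r}_b\cdot\mathbf r_j$. The vectors $\mathbf k_{ab},\hat{\mathbf r}_a,\hat{\mathbf r}_b$ form a basis, so every neighbor is located.

2. *If $A$ is not collinear, then $W(A)=\sum_{a\ne b}\omega_{ab}>0$.* Since $n\ge5$, Lemma 1 shows that $A$ is regular. Apply Lemma 2 to the constant family $B=A$, with $\mu$ the identity and $\mathbb F_0=L=\mathbb Q$. This is allowed because $\lambda$ is transcendental. It gives a non-collinear pair for which all the $t_j$ are distinct.

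3. *Among collinear environments, any $\xi_{ab}$ determines $A$ up to equivalence.* Here $\mathbf k_{ab}=(q_{ab}\pm q_{ab}^2)\,\hat{\mathbf r}_a/r_a\ne0$, so the $t_j$ give the positions along the line.

Let $E$ be a continuous property on a compact set $\Omega$ of environments, and let $\Omega_0$ be the closed subset of collinear ones. A continuous function on a compact set of tagged environments that is constant on the fibers of $\xi$ is a continuous function of $\xi$. By Tietze's theorem, that function extends to all of $\mathbb R^{3n-3}$.

By fact 3, there is thus a continuous $\psi^{(0)}$ with $\psi^{(0)}(\xi_{ab}(A))=E(A)/[n(n-1)]$ on $\Omega_0$. The remainder $E_1=E-\sum_{a\ne b}\psi^{(0)}(\xi_{ab})$ vanishes on $\Omega_0$. Define
$$\Psi(A,a,b)=\begin{cases}E_1(A)\,\omega_{ab}/W(A),&A\notin\Omega_0,\\ 0,&A\in\Omega_0.\end{cases}$$
This function is continuous, by fact 2 and because $|\Psi|\le|E_1|$. It is also constant on the fibers of $\xi$: it vanishes where $\omega_{ab}=0$, and fact 1 applies elsewhere. Hence $\Psi=\psi^{(1)}(\xi_{ab})$ for a continuous $\psi^{(1)}$. Its sum over pairs is $E_1$, so $\psi=\psi^{(0)}+\psi^{(1)}$ represents $E$ exactly. This proves Theorem 2(c). ∎

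## IV. Relation to earlier work

### A. Dimension counting and narrow networks

The bounds of Refs. [7, 10, 11] rely on the principle that about twice as many generic features as degrees of freedom are enough to separate orbits [8, 9]. We use it only in Sec. II E. Applied to an individual triplet, it makes that triplet encode the whole environment, which necessarily costs a number of features proportional to $n$. In Theorem 1 only the full list has to be informative. The same comparison holds for whole point clouds, if one takes the barycenter as the center and records whether it is occupied.

Networks of width one are known to match the Weisfeiler–Leman test on graphs with discrete labels [9, 15], and transcendence arguments have been used for related separation results [15, 16]. There the inputs form a countable set, so it suffices to exclude a null set of parameters for each pair of inputs. That argument does not extend to atomic coordinates, because a degenerate pair could move continuously as the parameters change. Lemmas 2 and 3 rule out this possibility.

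### B. Origin of the mathematical ingredients

Bays, Kirby and Wilkie [17] used Ax's theorem to obtain, from one generic parameter, a transcendence statement that holds for arbitrary real inputs. The valuation argument in Lemma 3 is an elementary form of the dimension theorem of Bieri and Groves [18], and Eq. (S1) is a Kronecker substitution. Counting derivatives to limit superpositions of smooth functions is a classical method in the study of Hilbert's thirteenth problem [19]. The moments in (S5) are those of the rational univariate representation of a finite point set [20].

The step specific to the three-center setting is Lemma 2. It uses the Gram relations between neighbors to control all heights uniformly in $n$, which allows the tagged triangle to choose its own wave vector. It underlies both the one-feature descriptor and the construction that attains $3n-6$.
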